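# Clocks and Buffers: The Exact Depth of Finite-State Tracking with Delta-Rule RNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Delta-rule linear RNNs can track every finite group with a constant number of layers and finitely many hidden states. The known constructions use three layers of Complex KDA (CKDA) or DeltaProduct, and four layers of Gated DeltaNet or RWKV-7. The known lower bounds exclude only a single layer. We determine the exact depth for all of these families, assuming finite reachability and non-expansive transitions, as in the one-layer bound for CKDA. Two CKDA layers cannot track $S_n$ for $n\ge7718$, whatever their width, number of heads or decoder. DeltaProduct with any fixed number of Householder factors also needs three layers, and Gated DeltaNet needs four. These two bounds hold even for expansive transitions. Hence the three-layer theorem for CKDA is optimal, and its advantage over Gated DeltaNet is a strict separation. We also construct exact shift registers from channel-wise gates. They lower the depth of KDA with $\beta\in[0,2]$, RWKV-7 and Gated DeltaNet-2 to three, and that of CKDA with a signed erase gate to two. Both depths are optimal.

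## 1 Introduction

A delta-rule layer multiplies its state by a diagonal-plus-rank-one (DPR1) matrix at every step. Such a matrix can swap two coordinates, but it cannot apply an arbitrary permutation. Deep networks get around this with a *clock*, a *buffer* of recent tokens, and an *accumulator* that applies each block of tokens one swap at a time (Peng et al., 2025; Siems et al., 2025; Merrill et al., 2026). Gated DeltaNet (GDN) spends two layers on the clock, and four in total.

Siems et al. (2026) introduced CKDA, whose signed gate provides the clock in one layer. They prove that three CKDA layers track every finite group using finitely many exact states. They also prove that one finite-state layer cannot track $S_5$. Their Appendix D.5 leaves two questions open: whether two CKDA layers suffice, and whether GDN really needs its fourth layer.

We answer both questions in their finite-state model. Our contributions are as follows.

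- **CKDA needs three layers.** Two layers cannot track $S_n$ for $n\ge7718$. The same bound holds for KDA and for non-expansive RWKV-7 and GDN-2 (Theorem 3).
- **GDN needs four layers.** Gated DeltaProduct$_k$ needs three for every fixed $k\ge2$. Both bounds allow arbitrary real parameters, and the hard groups are nilpotent (Theorem 4).
- **Three layers do not require signed gates.** KDA with nonnegative gates and $\beta\in[0,2]$ already tracks every finite group in three layers (Theorem 5).
- **A signed erase gate gives two layers.** The extra resource is a long Jordan block at eigenvalue zero. For $S_n$, a block of size $\Theta(n)$ is necessary and sufficient (Theorems 3 and 5).

## 2 Background & Related Work

**Linear RNNs.** We use the model of Siems et al. (2026, App. B). A layer consists of finitely many independent heads. Each has a prescribed initial state and an update

$$S_t=A(x_t)S_{t-1}+B(x_t).$$

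The layer input $x_t$ is an arbitrary function of the current token and the states of the lower layers. There is no positional input or convolution, and arithmetic is exact. A network is *finite-state* if it reaches finitely many joint states. It is *non-expansive* if every transition satisfies $\|A\|_2\le1$.

A network *tracks* a finite group $G$ if, on all inputs $g_1,\dots,g_t\in G$, a fixed function of its joint state equals $g_t\cdots g_1$. Letting this decoder also see the current token changes nothing, since one can append the identity token.

The *universal depth* of a transition family is the least $L$ such that every finite group is tracked by a finite-state, non-expansive network with $L$ layers from that family. Widths may depend on the group. Table 1 lists the families we consider, which come from Yang et al. (2025), Siems et al. (2025, 2026), Kimi Team (2025), Hatamizadeh et al. (2026) and Peng et al. (2025). We use the extended range of $\beta$ from Grazzi et al. (2025) throughout.

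**Table 1: Universal depth.** Keys have unit norm and $D=\operatorname{Diag}(\boldsymbol\alpha)$. The "Known" column follows from Siems et al. (2026, Table 1 and Thms. 4, 5, 9).

| Family | Transition | Ranges | Known | Exact |
|---|---|---|---|---|
| DeltaNet ($\alpha=1$), GDN | $\alpha(I-\beta\mathbf k\mathbf k^\top)$ | $\alpha\in[0,1]$, $\beta\in[0,2]$ | 2 to 4 | **4** |
| Gated DeltaProduct$_k$, $k\ge2$ | $\alpha\prod_{j\le k}(I-\beta_j\mathbf k_j\mathbf k_j^\top)$ | as for GDN | at most 3 | **3** |
| KDA | $(I-\beta\mathbf k\mathbf k^\top)D$ | $\boldsymbol\alpha\in[0,1]^d$, $\beta\in[0,2]$ | 2 to 4 | **3** |
| GDN-2 | $(I-\mathbf k(\boldsymbol\beta\odot\mathbf k)^\top)D$ | $\boldsymbol\alpha\in[0,1]^d$, $\boldsymbol\beta\in[0,2]^d$ | 2 to 4 | **3** |
| RWKV-7 | $D-\mathbf k(\boldsymbol\beta\odot\mathbf k)^\top$ | as for GDN-2 | 2 to 4 | **3** |
| CKDA | as for KDA | $\boldsymbol\alpha\in[-1,1]^d$, $\beta\in[0,2]$ | 2 to 3 | **3** |
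| CKDA with erase gate | as for GDN-2 | $\boldsymbol\alpha\in[-1,1]^d$, $\boldsymbol\beta\in[0,2]^d$ | 2 to 3 | **3** |
| CKDA with signed erase gate | as for GDN-2 | $\boldsymbol\alpha\in[-1,1]^d$, $\boldsymbol\beta\in[-2,2]^d$ | 2 to 3 | **2** |

**Depth lower bounds.** For complex-diagonal layers, the depth needed for a group is its derived length (Shakerinava et al., 2026; Shikder et al., 2026). Rochau (2026) characterizes continuous stacks with prescribed block sizes, and Zubić et al. (2026) trade depth against dimension and precision. These results need commuting transitions or a bound on size. A delta-rule head can act irreducibly in arbitrarily high dimension, and we place no bound on size.

**Techniques we build on.** Our analysis of the last layer extends two ideas of Siems et al. (2026): passing to an idempotent word (their App. C.5) and bounding the rank of $A-A^\top$ (their Thm. 9). Jia (2026) uses a commuting-powers law to exclude $S_5$ for one layer of $SO(3)$ heads. Describing classes of automata by identities is classical (Eilenberg, 1976), as are the commuting projections in self-adjoint semigroups of partial isometries (see Popov and Radjavi, 2013). Our shift register is an instance of pole placement (Wonham, 1967) using the weights of Richardson extrapolation. The new step there is to fit it into KDA's parameter ranges.

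## 3 Motivation: From Buffers to Identities

**Why a buffer helps.** An accumulator needs up to $n-1$ steps to apply a permutation of $n$ objects. The buffer remembers the tokens whose effect has not yet been applied.

**What an identity forbids.** Say that a set of layers satisfies the *identity* $u\approx v$ if the words $u$ and $v$ act in the same way on all of its reachable states. Suppose this holds for the layers below the last one. The last layer must then record the difference between $u$ and $v$ by the time these words end. If they are short, it has only a few low-rank updates available, and we show that it cannot record an arbitrary group element with them.

**Identities ignore width.** If every head satisfies the same identity, so does the whole layer. It therefore suffices to find one identity that holds in every finite-state head of a family. An exact shift register has no short identity. It is driven by a nilpotent matrix, so we begin with the Jordan blocks at zero.

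## 4 Structure and Spectrum at Zero

Let $\nu(A)$ be the size of the largest Jordan block of $A$ at eigenvalue zero. A single transition from any of the existing DPR1 families has small $\nu$.

**Proposition 1 (Short nilpotent blocks).** *Let $D$ be real diagonal and $\boldsymbol\beta\ge0$. Both $(I-\mathbf k(\boldsymbol\beta\odot\mathbf k)^\top)D$ and $D-\mathbf k(\boldsymbol\beta\odot\mathbf k)^\top$ satisfy $\nu\le3$.*

This bound fails once the erase gate may change sign. It also fails for a product of two ordinary KDA transitions. Call $(M,\mathbf k)$ a *shift register of length $d$* if $M^d=0$ and $\mathbf k,M\mathbf k,\dots,M^{d-1}\mathbf k$ is a basis of $\mathbb R^d$.

**Proposition 2 (Exact shift registers).** *For every $d\ge1$:*

1. *there is a non-expansive transition $A$ with a signed erase gate and key $\mathbf k$ such that $(A,\mathbf k)$ is a shift register of length $d$;*
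2. *there are KDA transitions $A_1,A_2$ with positive gates and keys $\mathbf k_1,\mathbf k_2$ such that $(A_1A_2,\mathbf k_1)$ is a shift register of length $d$.*

Siems et al. (2026, Thm. 1) show that general DPR1 matrices contain no orthogonal transitions beyond those of CKDA. Propositions 1 and 2 show that they do contain new nilpotent transitions. We will see that these save one layer.

## 5 State-Tracking Depth

**Limits of two layers.** We first treat channel-wise gates.

**Theorem 3 (Two-layer obstruction).** *Let $J$ be a positive multiple of $120$, and let $\ell>64J+1$ be a prime with $\ell\equiv1\pmod4$. Consider a two-layer finite-state network with non-expansive DPR1 transitions, whose first-layer transitions satisfy $\nu\le J$. This network cannot track $\mathrm{PSL}_2(\mathbb F_\ell)$.*

*In particular, no finite-state, non-expansive network with two layers of CKDA, KDA, GDN-2, RWKV-7, or CKDA with erase gate tracks $S_n$ for $n\ge7718$.*

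*Proof sketch.* For any tokens $a,b$, the first layer satisfies $xyxy\approx xyyx$ with $x=a^J$ and $y=b^J$. Comparing the two words gives an element of a finite group acting on the second layer. This element decodes to the commutator of the values of $x$ and $y$, and in each head its square differs from the identity by rank at most $16J$. A theorem of Feit and Thompson then forces the commutator to commute with its conjugates whenever its order is a large prime. Two unipotent matrices in $\mathrm{PSL}_2(\mathbb F_\ell)$ violate this. Appendices C to E give the proof.

Some restriction on $n$ is needed. Two CKDA layers track $S_5$: combine the $A_5$ tracker of Siems et al. (2026) with the sign cascade of Jia (2026) and Shikder et al. (2026).

**Limits of scalar gates.** Here no assumption on norms is needed.

**Theorem 4 (Scalar gates).**

1. *For every $k\ge1$, some finite nilpotent group is not tracked by any two-layer finite-state network whose transitions are real scalar matrices plus matrices of rank at most $k$. This includes Gated DeltaProduct$_k$.*
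2. *Some finite nilpotent group is not tracked by any three-layer finite-state GDN, even with arbitrary $\alpha,\beta\in\mathbb R$.*

*Proof sketch.* Part 1 follows the same plan with a longer identity. For part 2, the symmetry of GDN transitions implies that the blocks $aabb$ and $aabbaa$ fix a common first-layer state. On inputs built from these blocks, the upper two layers form a network covered by part 1.

By Cayley's theorem, both statements also hold for $S_n$ when $n$ is large. They apply to language recognition as well. A network that recognizes the words with product $e$ also tracks the group, because words with different products have different accepted continuations. Thus the four-layer finite-state GDN simulation of regular languages, which uses $\beta>2$, is optimal too.

**Matching constructions.** The remaining entries of Table 1 need new upper bounds.

**Theorem 5 (Shallower trackers).** *Every finite group is tracked by a finite-state, non-expansive network with*

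1. *three layers of KDA, and hence three layers of GDN-2 or RWKV-7;*
2. *two layers of CKDA with a signed erase gate.*

*Proof sketch.* Proposition 2 lets the buffer run beside the clock rather than above it. For KDA, one parity layer drives both. With a signed erase gate, neither needs a layer below it.

For $S_n$, the two-layer construction has $\nu=2(n-1)$. Conversely, by Theorem 3 and the prime number theorem for arithmetic progressions, every two-layer finite-state non-expansive DPR1 tracker has a first-layer transition with $\nu\ge(1/64-o(1))n$.

## 6 Conclusion

We determined the universal depth of every family in Table 1. CKDA's three layers are optimal, and GDN requires one more. The saving comes from having a channel-wise gate, whether or not it is signed. Adding GDN-2's erase gate to CKDA, a direction suggested by Siems et al. (2026), saves a further layer only if that gate may be negative.

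**Limitations.** Finite reachability is essential. The register $h_t=\varepsilon h_{t-1}+v_t$, with small $\varepsilon$, encodes recent tokens in one layer. Placed beside a rotation clock, it yields a two-layer CKDA tracker with infinitely many exact states. Our lower bounds therefore do not cover networks that rely on decay or rounding, nor those with positional inputs or convolutions. Our shift registers are poorly conditioned, and we make no claim about floating-point robustness or learnability.

**Future Work.** We have not optimized the threshold $7718$, and the groups in Theorem 4 are far larger. The least $n$ for which two finite-state CKDA layers fail remains unknown. It is also open whether Theorem 3 extends to CKDA with $\beta>2$.

# Supplementary Material

- Appendix A proves Propositions 1 and 2.
- Appendix B fixes conventions and constructs the hard groups.
- Appendix C shows what an identity in the lower layers forces on the last layer.
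- Appendix D proves the identities.
- Appendix E proves Theorems 3 and 4.
- Appendix F proves Theorem 5.

**Notation.** Words are written in composition order, so the rightmost letter is read first. The map that a word $w$ induces on joint states is $F_w$, and its group value is $g_w$. Thus $F_{uv}=F_uF_v$ and $g_{uv}=g_ug_v$. We write $[g,h]=g^{-1}h^{-1}gh$, and $\mathbf 1$ is the all-ones vector. A *planar rotation* rotates one plane and fixes its orthogonal complement.

## A Nilpotent blocks of delta-rule transitions

### A.1 Proof of Proposition 1

If a matrix has a chain of invariant subspaces with $j$ successive quotients, and is diagonalizable on each quotient, then $\nu\le j$.

Consider the first matrix. Its $i$th column is $\alpha_i\mathbf e_i$ whenever $\alpha_i\beta_i=0$. These coordinates span an invariant subspace on which the matrix is diagonal. The induced map on the quotient has the same form, with an invertible gate $D'$ and an erase gate $\boldsymbol\beta'>0$. Conjugating by $\operatorname{Diag}(\sqrt{\boldsymbol\beta'})$ turns it into $(I-\boldsymbol\kappa\boldsymbol\kappa^\top)D'$ for some vector $\boldsymbol\kappa$.

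If $\|\boldsymbol\kappa\|\ne1$, this matrix is invertible and $\nu\le1$. If $\|\boldsymbol\kappa\|=1$, it maps into $\boldsymbol\kappa^\perp$, is symmetric on $\boldsymbol\kappa^\perp$, and is zero on the quotient by $\boldsymbol\kappa^\perp$. Hence $\nu\le3$.

For the second matrix, split off the coordinates with $\beta_i=0$. The same conjugation turns the quotient into the symmetric matrix $D'-\boldsymbol\kappa\boldsymbol\kappa^\top$, so $\nu\le2$. ∎

### A.2 Proof of Proposition 2

*A nilpotent DPR1 matrix.* For $1\le i\le d$, put

$$\lambda_i=5^i,\qquad \omega_i=\prod_{j\ne i}\frac{\lambda_j}{\lambda_j-\lambda_i},\qquad \Lambda=\operatorname{Diag}(\lambda_i),\qquad N=(I-\mathbf 1\boldsymbol\omega^\top)\Lambda^{-1}.$$

Identify a polynomial $f(t)$ of degree less than $d$ with its vector of values at the $\lambda_i$. Lagrange interpolation gives $\boldsymbol\omega^\top f=f(0)$, and in particular $\sum_i\omega_i=1$. Therefore $\Lambda^{-1}N\Lambda=\Lambda^{-1}(I-\mathbf 1\boldsymbol\omega^\top)$ acts by

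$$f(t)\longmapsto\frac{f(t)-f(0)}{t}.$$

This map, together with any polynomial of degree exactly $d-1$, is a shift register. The polynomial $f=\Lambda^{-1}\mathbf 1$ has that degree, because $tf(t)-1$ is nonzero and has $d$ roots. So $(N,\mathbf 1)$ is a shift register.

The weights satisfy

$$|\omega_i|=\prod_{j>i}\frac1{1-5^{i-j}}\prod_{j<i}\frac1{5^{i-j}-1}\le\frac43\cdot4^{1-i}.$$

Hence $\sigma:=\|\boldsymbol\omega\|_1\le16/9<2$.

*Part 1.* Let $W=\operatorname{Diag}(\sqrt{|\omega_i|})$. Take $\mathbf k=W\mathbf 1/\sqrt\sigma$, $\beta_i=\sigma\operatorname{sign}(\omega_i)$ and $D=\Lambda^{-1}$. Then $\mathbf k$ is a unit vector and

$$A=(I-\mathbf k(\boldsymbol\beta\odot\mathbf k)^\top)D=WNW^{-1},\qquad\|A\|_2\le(1+\sigma)/5<1.$$

*Part 2.* The negative entries of $\boldsymbol\omega$ have total magnitude $(\sigma-1)/2<1$. We can therefore choose $\mathbf q$ with sum $1$ and $q_i>\max(0,-\omega_i)$. The vector $\mathbf p=\boldsymbol\omega+\mathbf q$ is then positive with sum $2$. Since $\mathbf p^\top\mathbf 1=2$,

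$$(I-\mathbf 1\mathbf p^\top)(I-\mathbf 1\mathbf q^\top)=I-\mathbf 1(\mathbf p-\mathbf q)^\top=I-\mathbf 1\boldsymbol\omega^\top.$$

Put $P=\operatorname{Diag}(\sqrt{\mathbf p})$ and $Q=\operatorname{Diag}(\sqrt{\mathbf q})$. The unit keys $\mathbf k_1=P\mathbf 1/\sqrt2$ and $\mathbf k_2=Q\mathbf 1$ satisfy

$$I-2\mathbf k_1\mathbf k_1^\top=P(I-\mathbf 1\mathbf p^\top)P^{-1},\qquad I-\mathbf k_2\mathbf k_2^\top=Q(I-\mathbf 1\mathbf q^\top)Q^{-1}.$$

Define

$$A_1=(I-2\mathbf k_1\mathbf k_1^\top)\,\varepsilon PQ^{-1},\qquad A_2=(I-\mathbf k_2\mathbf k_2^\top)\,\varepsilon Q\Lambda^{-1}P^{-1}.$$

For small $\varepsilon>0$, both gates have entries in $(0,1]$. Finally $A_1A_2=\varepsilon^2PNP^{-1}$, which forms a shift register with $\mathbf k_1$. ∎

## B Preliminaries and hard groups

### B.1 Conventions

Our lower bounds use only two letters $a,b$. Restricting a finite-state tracker to them gives a nonempty finite set $\mathcal R$ of joint states, closed under $F_a$ and $F_b$, and a decoder $f:\mathcal R\to G$ with

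$$f(F_w\rho)=g_w\,f(\rho)\qquad\text{for all words }w\text{ and all }\rho\in\mathcal R.\tag{1}$$

We use no other property of the decoder. The columns of a matrix state evolve independently, so we treat each column as a separate head.

In a first-layer head, the letters act by affine maps $T_a,T_b$ that preserve a finite set. Move the origin to a point of this set and let $V$ be its span. An affine map on $V$ is determined by its values on the set, so $T_a,T_b$ generate a finite semigroup on $V$. We always restrict to $V$, and write $A_a,A_b$ for the linear parts. Restriction preserves non-expansion, symmetry, and the form "scalar plus rank at most $k$". It does not increase $\nu$ or any eigenvalue multiplicity.

### B.2 Standard facts

**(F1)** For every $\kappa$ there is $J\ge1$ such that $J$th powers commute in every finite subgroup of $GL_\kappa(\mathbb C)$. Indeed, Jordan's theorem gives an abelian normal subgroup whose index is bounded in terms of $\kappa$ (Curtis and Reiner, 1962, §36). Take $J$ to be the factorial of that bound.

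**(F2)** If a finite group has a faithful complex representation of degree $\kappa$, and $\ell>2\kappa+1$ is prime, then its Sylow $\ell$-subgroup is normal and abelian (Feit and Thompson, 1961). Its elements of $\ell$-power order therefore commute.

**(F3)** Sixtieth powers commute in every finite subgroup of $SO(4)$. Such a group is a quotient of a subgroup of a product of two finite groups of unit quaternions. Those groups are cyclic, binary dihedral, or double covers of $A_4$, $S_4$ or $A_5$ (Conway and Smith, 2003). Squares commute in the first two types, and sixtieth powers are $\pm1$ in the others.

**(F4)** A non-expansive DPR1 matrix has at most one non-real conjugate pair of eigenvalues on the unit circle, counted with multiplicity (Siems et al., 2026, Thm. 9).

**(F5)** Orthogonal projections $E,F$ in a finite matrix semigroup commute. The matrix $EFE$ is positive semidefinite with finitely many powers, so it is idempotent. Hence $Z=FE-EFE$ satisfies $Z^\top Z=EFE-(EFE)^2=0$, and $FE=EFE$ is symmetric.

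### B.3 Hard pairs

Call a pair $(g,h)$ *$\ell$-hard* if $g$, $h$ and $c=[g,h]$ all have order $\ell$, and $c$ does not commute with $g^{-1}cg$.

**Lemma 6.** *For primes $\ell\equiv1\pmod4$, the group $\mathrm{PSL}_2(\mathbb F_\ell)$ contains an $\ell$-hard pair. For primes $\ell\ge7$, so does the nilpotent group $\mathrm{UT}_6(\mathbb F_\ell)$ of upper unitriangular $6\times6$ matrices.*

*Proof.* In the first case, choose $\tau\in\mathbb F_\ell$ with $\tau^2=-4$, and take

$$g=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad h=\begin{pmatrix}1&0\\\tau&1\end{pmatrix},\qquad c=[g,h]=\begin{pmatrix}\tau-3&\tau\\4&1-\tau\end{pmatrix}.$$

The matrix $c$ is non-scalar with trace $-2$. It thus has order $\ell$ in $\mathrm{PSL}_2(\mathbb F_\ell)$ and fixes exactly one point of the projective line. If $c$ commuted with $g^{-1}cg$, the two would have the same fixed point, and $g$ would fix that point too. But $g$ fixes only the line through $\mathbf e_1$, and $c$ moves this line.

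In the second case, every non-identity element has order $\ell$. In terms of matrix units, let

$$g=I+E_{12}+E_{23}+E_{34}+E_{45}+E_{56},\qquad h=I+E_{23}+E_{34}+E_{45}+2E_{56}.$$

If $X$ and $Y$ start on superdiagonals $i$ and $j$, then $[I+X,I+Y]=I+XY-YX$ up to terms above superdiagonal $i+j$. Writing dots for higher superdiagonals, we obtain

$$c=I+E_{13}+E_{46}+\cdots,\qquad[c,g]=I+E_{14}-E_{36}+\cdots,\qquad[c,[c,g]]=I-2E_{16}.$$

So $c$ does not commute with $c\,[c,g]=g^{-1}cg$. ∎

## C The last layer above an identity

**Lemma 7.** *Suppose (1) holds, and the layers below the last satisfy $u\approx v$ on the states occurring in $\mathcal R$. Suppose the transitions of the last layer are either*

- *(i) all non-expansive and diagonal plus rank at most $r$, or*
- *(ii) all real scalar plus rank at most $r$.*

*Put $s=r(|u|+|v|)\ge1$. If $c=g_v^{-1}g_u$ has prime order $\ell>8s+1$, then $c$ commutes with $g_x^{-1}cg_x$ for every word $x$.*

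*Proof.* Write joint states as $(q,\mathbf h)$, where $q$ is the state of the lower layers.

*Step 1: Find a finite group acting on the last layer.* Choose a word $z$ that minimizes $|F_z(\mathcal R)|$. After replacing $z$ by a power, $F_z$ is idempotent. Let $\mathcal R_0=F_z(\mathcal R)$. For every word $w$, the set $F_{zw}(\mathcal R_0)=F_{zwz}(\mathcal R)$ lies in $\mathcal R_0$, and by minimality it is no smaller. So $F_{zw}$ permutes $\mathcal R_0$.

Fix $q_0$ such that $\Phi=\{\mathbf h:(q_0,\mathbf h)\in\mathcal R_0\}$ is nonempty. The words that permute $\{q_0\}\times\Phi$ induce a group $\Gamma$ of permutations of $\Phi$. By (1), the permutation determines the value of the word. This gives a homomorphism $\varphi:\Gamma\to G$.

For head $i$, let $W_i$ be the span of the differences between the $i$th components of points of $\Phi$. Starting from $q_0$, each word acts on this head by an affine map. Restricting the linear parts to $W_i$ gives a representation of $\Gamma$. These representations are jointly faithful: an element acting trivially on every $W_i$ translates the finite set $\Phi$ to itself, so it is the identity.

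*Step 2: Compare $u$ with $v$.* Fix $x$. Choose $N\ge1$ such that $(zvx)^N$ fixes $\mathcal R_0$ pointwise, and put $y=(zvx)^{N-1}z$. Then $yvx$ fixes $\mathcal R_0$ pointwise, so $g_yg_vg_x=e$.

The word $yux$ permutes $\mathcal R_0$ and acts on the lower layers as $yvx$ does. It therefore defines an element $\gamma_x\in\Gamma$ with

$$\varphi(\gamma_x)=g_yg_ug_x=g_x^{-1}cg_x.$$

Fix a head, write $W=W_i$, and let $\gamma$ be the action of $\gamma_x$ on $W$. Let $A_x,A_u,A_v,A_y$ be the products of this head's transitions along the corresponding parts of the two runs. The matrix $A_y$ is the same in both runs, because $u$ and $v$ end in the same lower-layer state. Hence

$$A_yA_vA_x|_W=I,\qquad A_yA_uA_x|_W=\gamma.\tag{2}$$

*Step 3: Show that $\operatorname{rank}(\gamma^2-I)\le2s$.* In case (i), $\gamma$ is non-expansive and has finite order, so it is orthogonal. By (2), $A_vA_x$ is isometric on $W$.

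For $\xi\in W$, consider the vectors $A_uA_x\xi$ and $A_vA_x\gamma\xi$. Both have norm at most $\|\xi\|$, and $A_y$ sends both to $\gamma\xi$, which has norm $\|\xi\|$. Both therefore lie in $\ker(I-A_y^\top A_y)$. Since $A_y$ is injective on this subspace, they are equal. It follows that for $\xi,\eta\in W$,

$$\langle\gamma\xi,\eta\rangle=\langle A_vA_x\gamma\xi,A_vA_x\eta\rangle=\langle CA_x\xi,A_x\eta\rangle,\qquad C=A_v^\top A_u.$$

The matrix $C$ is diagonal plus rank at most $s$. So $\operatorname{rank}(\gamma-\gamma^\top)\le\operatorname{rank}(C-C^\top)\le2s$. The claim follows from $\gamma^2-I=\gamma(\gamma-\gamma^\top)$.

In case (ii), write $A_u=\alpha_uI+R_u$ and $A_v=\alpha_vI+R_v$, where $\operatorname{rank}R_u+\operatorname{rank}R_v\le s$. The subspace

$$W'=\{\xi\in W:R_uA_x\xi=R_vA_x\xi=0\}$$

has codimension at most $s$ in $W$. For $\xi\in W'$, equation (2) reads $\xi=\alpha_vA_yA_x\xi$ and $\gamma\xi=\alpha_uA_yA_x\xi$. If $W'\ne0$, then $\alpha_v\ne0$ and $\gamma$ acts on $W'$ as the real scalar $\alpha_u/\alpha_v$. This scalar is $\pm1$ because $\gamma$ has finite order. Hence $\gamma^2-I$ vanishes on $W'$.

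*Step 4: Obtain commutation.* Let $E$ be twice the largest divisor of $|\Gamma|$ coprime to $\ell$. Put $\delta=\gamma_\emptyset^E$ and $\delta'=\gamma_x^E$, where $\emptyset$ is the empty word. Both have $\ell$-power order.

By Step 3, in each $W_i$ they fix pointwise a common subspace of codimension at most $4s$. By Maschke's theorem, the group they generate in $GL(W_i)$ acts faithfully on an invariant complement of dimension at most $4s$. Since $\ell>8s+1$, they commute on $W_i$ by (F2). Joint faithfulness gives $\delta\delta'=\delta'\delta$.

Applying $\varphi$ shows that $c^E$ commutes with $g_x^{-1}c^Eg_x$. As $\ell\nmid E$, the lemma follows. ∎

## D Identities of a single layer

### D.1 Non-expansive DPR1 heads

**Lemma 8.** *Let $J$ be a positive multiple of $120$. A finite-state first-layer head with non-expansive DPR1 transitions and $\nu\le J$ satisfies $xyxy\approx xyyx$, where $x=a^J$ and $y=b^J$.*

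*Proof.* We show that $A_a^J$ and $A_b^J$ are commuting normal matrices, and then restore the additive terms.

*Step 1: Reduce to planar rotations and projections.* Let $P$ be the idempotent power of $A_a$. It is non-expansive, so it is an orthogonal projection. On $\ker P$, the map $A_a$ is nilpotent. On $\operatorname{im}P$, it is non-expansive of finite order, and hence orthogonal. Put

$$X=A_a^2P,\qquad\widetilde X=X+I-P.$$

By (F4), $\widetilde X$ is the identity or a planar rotation. The matrix $X$ is normal, and both $P$ and $X^\top$ are positive powers of $X$. Since $\nu\le J$, we have $A_a^J=X^{J/2}$. Define $Q,Y,\widetilde Y$ from $A_b$ in the same way. It suffices to prove that $X^{60}$ and $Y^{60}$ commute.

*Step 2: Split the space using all projections.* The monoid $\mathcal M$ generated by $X$ and $Y$ is finite and closed under transposition. For $Z\in\mathcal M$, the matrix $Z^\top Z$ is positive semidefinite with finitely many powers, so it is an orthogonal projection.

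By (F5), the orthogonal projections in $\mathcal M$ span a commutative algebra $\mathcal A$. Let $V=\bigoplus_iV_i$ be the decomposition into its joint eigenspaces. Every orthogonal projection $E\in\mathcal M$ commutes with $P$, so

$$\widetilde X^\top E\widetilde X=(EX)^\top(EX)+E(I-P)\in\mathcal A.$$

Hence $\widetilde X$ permutes the spaces $V_i$. The same holds for $\widetilde Y$.

*Step 3: Bound the cycles.* Suppose $\widetilde X$ permutes $m\ge2$ of these spaces cyclically, and let $\zeta=e^{2\pi\mathrm i/m}$. On the complexified sum of these spaces, multiplying the $j$th one by $\zeta^j$ conjugates $\widetilde X$ to $\zeta\widetilde X$. So $\widetilde X$ has $m$ distinct eigenvalues with successive ratio $\zeta$.

Its spectrum is contained in a set $\{1,\lambda,\bar\lambda\}$. Thus $m\le3$ and $\zeta\in\{\lambda^{\pm1},\lambda^{\pm2}\}$, which gives $\widetilde X^{12}=I$.

Consequently, either $\widetilde X^{12}=I$ and $X^{60}=P$, or else $\lambda$ is non-real and $X$ preserves every $V_i$. In both cases $X^{60}$ preserves every $V_i$. The same alternatives hold for $Y$.

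*Step 4: Prove commutation.* If $X^{60}=P$, it is scalar on each $V_i$ and commutes with $Y^{60}$. The case $Y^{60}=Q$ is symmetric.

Otherwise $X$ and $Y$ preserve every $V_i$, so they commute with $P$ and $Q$. Both $XY$ and $YX$ then vanish on $\ker PQ$. On $\operatorname{im}PQ$, each of $X,Y$ is the identity or a planar rotation, and together they generate a finite group. Their planes span at most four dimensions, so this group embeds in $SO(4)$. Now (F3) applies.

*Step 5: Restore the additive terms.* Diagonalize $A_a^J$ and $A_b^J$ simultaneously over $\mathbb C$. In each coordinate, $T_x$ and $T_y$ are affine maps of $\mathbb C$ that generate a finite semigroup.

If both are invertible, they generate a finite group. This group fixes the average of an orbit, so it is abelian. If one of them is constant, then $T_xT_y$ is constant. In either case $(T_xT_y)(T_xT_y)=(T_xT_y)(T_yT_x)$. ∎

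### D.2 Scalar gates without a norm bound

Define words $x_0=b$, $x_1=a$ and $x_{i+1}=x_ix_{i-1}x_i$. In a group this recursion can be solved backwards. Hence the values of any two consecutive words can be prescribed freely by choosing $g_a$ and $g_b$.

**Lemma 9.** *Let $\kappa=2k+2$, and take $J$ from (F1). A finite-state first-layer head whose transitions are scalar plus rank at most $k$ satisfies $xy\approx yx$, where $x=x_{2\kappa+2}^J$ and $y=x_{2\kappa+3}^J$.*

*Proof.* Represent $T_a,T_b$ by matrices on $V\oplus\mathbb R$ in homogeneous coordinates. These generate a finite semigroup and have the form $\alpha_aI+R_a$ and $\alpha_bI+R_b$, where $R_a,R_b$ have rank at most $k+1$. The subspace $U=\ker R_a\cap\ker R_b$ has codimension at most $\kappa$, and every word acts on $U$ as a scalar.

Let $M_i$ be the matrix of $x_i$, and $r_i$ its rank. For $i\ge2$ these ranks are non-increasing and lie in an interval of length $\kappa$. Indeed, if $\alpha_a\alpha_b\ne0$, then $r_i\ge\dim U$. Otherwise $M_i$ vanishes on $U$, since $x_i$ contains both letters, and so $r_i\le\kappa$.

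Two consecutive terms of $r_2,r_4,\dots,r_{2\kappa+4}$ must therefore agree. So $r_i=r_{i+1}=r_{i+2}$ for some $2\le i\le2\kappa+2$.

The word $x_{i+2}$ contains $x_ix_i$, so $\operatorname{rank}M_i^2=r_i$. Thus $L=\operatorname{im}M_i$ and $K=\ker M_i$ are complementary. The word $x_{i+1}$ begins and ends with $x_i$ and has the same rank, so $M_{i+1}$ also has image $L$ and kernel $K$. Hence all $M_j$ with $j\ge i$ vanish on $K$, and their restrictions to $L$ lie in the finite group generated by $M_i|_L$ and $M_{i+1}|_L$.

This group acts by scalars on $U\cap L$. By Maschke's theorem, $U\cap L$ has an invariant complement in $L$ of dimension at most $\kappa$. By (F1), $J$th powers commute on that complement. So $M_{2\kappa+2}^J$ and $M_{2\kappa+3}^J$ commute. ∎

### D.3 A GDN layer can be held fixed

**Lemma 10.** *In a finite-state first layer with symmetric transitions, the words $aabb$ and $aabbaa$ induce the same idempotent map.*

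*Proof.* In each head, $A_a$ and $A_b$ are symmetric with finitely many powers. Their squares are therefore orthogonal projections, which commute by (F5). In a common eigenbasis, $T_{aa}$ and $T_{bb}$ act on each coordinate as a constant map or a translation. Finiteness forces each translation to be the identity.

If $T_{aa}$ is constant on a coordinate, both words act there as that constant. Otherwise both act there as $T_{bb}$, which is idempotent. ∎

## E Depth lower bounds

### E.1 Proof of Theorem 3

Suppose the network tracks $\mathrm{PSL}_2(\mathbb F_\ell)$, and let $(g,h)$ be an $\ell$-hard pair from Lemma 6. Since $\ell\nmid J$, there are tokens $a,b$ with $g_a^J=g$ and $g_b^J=h$.

Put $x=a^J$ and $y=b^J$. By Lemma 8, the whole first layer satisfies $u\approx v$ with $u=xyxy$ and $v=xyyx$. Here $g_v^{-1}g_u=[g,h]$ has order $\ell$, and $|u|+|v|=8J$.

Apply Lemma 7(i) with $r=1$ and $s=8J$. Because $\ell>64J+1$, it shows that $[g,h]$ commutes with its conjugate by $g_x=g$. This contradicts hardness.

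For the named families, Proposition 1 allows $J=120$. The prime $\ell=7717$ is congruent to $1$ modulo $4$ and exceeds $64\cdot120+1=7681$. The action on the projective line embeds $\mathrm{PSL}_2(\mathbb F_\ell)$ in $S_n$ for $n\ge\ell+1=7718$. A tracker for a group also tracks each of its subgroups. ∎

### E.2 Proof of Theorem 4

*Part 1.* Take $J,x,y$ from Lemma 9, and put $u=xy$, $v=yx$ and $s=k(|u|+|v|)$. These depend only on $k$. Choose a prime $\ell>8s+1$, so that $\ell\ge7$ and $\ell>J$. Let $(g,h)$ be an $\ell$-hard pair in $G_k=\mathrm{UT}_6(\mathbb F_\ell)$.

Both $g$ and $h$ have $J$th roots. Solving the recursion of Appendix D.2 backwards gives letter values $g_a,g_b$ with $g_x=g$ and $g_y=h$.

With these values, no two-layer finite-state network of the stated form can satisfy (1). Its first layer would satisfy $u\approx v$ by Lemma 9, and Lemma 7(ii) would then contradict hardness.

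*Part 2.* Suppose a three-layer finite-state GDN tracks $G_6$. Let $g',g''$ be the letter values found in part 1 for $k=6$. Since $G_6$ has odd order, squaring is a bijection on it. We can thus choose tokens $a,b$ with

$$g_a^2=(g')^{-1}g'',\qquad g_b^2=g_a^{-2}g'.$$

The blocks $\hat a=aabb$ and $\hat b=aabbaa$ then have values $g'$ and $g''$.

Feed $\hat a$ once. By Lemma 10, the resulting first-layer state is fixed by both blocks. On any further sequence of blocks, the first layer's trajectory within a block depends only on that block.

Over one block, each second-layer head therefore undergoes an affine update that depends only on the block. Each third-layer head undergoes an affine update that depends on the block and on the second layer's state at its start. All linear parts are products of at most six GDN transitions, so they are scalar plus rank at most six.

Layers two and three thus form a two-layer finite-state network over the letters $\hat a,\hat b$. The original decoder, with the first-layer state held fixed, satisfies (1) for the values $g',g''$. This contradicts the proof of part 1. ∎

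## F Constructions: proof of Theorem 5

It suffices to track $S_n$ for $n\ge3$. Put $m=n-1$. Fix an injective code $\chi:S_n\to\mathbb Z$ with $\chi(e)=0$, and set $g_t=e$ for $t\le0$.

Every head below has finitely many states. A generic query separates them, so all feed-forward maps are finite lookups, as permitted in Siems et al. (2026, App. B.2). Every additive term is a multiple of the current key.

**The accumulator.** We recall this step from Peng et al. (2025) and Siems et al. (2025). Suppose the lower layers determine $t\bmod m$ and the last $2m$ tokens. Let $\pi_j=g_{(j+1)m}\cdots g_{jm+1}$. Fix a factorization of every permutation into $m$ transpositions or identities, using only identities for $e$.

At time $t=jm+i$ with $1\le i\le m$, write $\pi_{j-1}=\tau_m\cdots\tau_1$ and apply $\tau_i$. A transposition $(p\ q)$ uses the identity gate, $\beta=2$ and the key $(\mathbf e_p-\mathbf e_q)/\sqrt2$. An identity factor uses $\beta=0$.

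Starting from $I_n$, the state is the permutation matrix of $\tau_i\cdots\tau_1\pi_{j-2}\cdots\pi_0$. The decoder multiplies this on the left by $g_t\cdots g_{jm+1}\tau_m\cdots\tau_{i+1}$, which the lower layers determine. The result is $g_t\cdots g_1$.

It remains to supply the clock and the buffer.

**Two layers with a signed erase gate.** One first-layer head rotates $\mathbf e_1\in\mathbb R^2$ by $2\pi/m$ at each step. This is a CKDA transition (Siems et al., 2026, §3), and it determines $t\bmod m$.

A second head uses Proposition 2(1) with $d=2m$, the initial state $0$, and the update $\mathbf h_t=A\mathbf h_{t-1}+\chi(g_t)\mathbf k$. Then

$$\mathbf h_t=\sum_{j=0}^{2m-1}\chi(g_{t-j})\,A^j\mathbf k.$$

This takes finitely many values and determines the last $2m$ tokens. The second layer is the accumulator.

**Three layers of KDA.** The first layer applies a fixed reflection to its key vector, and so determines the parity of $t$.

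In the second layer, one head alternates between two reflections whose product is the rotation by $2\pi/m$, as in the DeltaNet clock of Grazzi et al. (2025). Together with the parity, its state determines $t\bmod2m$.

A second head uses Proposition 2(2) with $d=m+1$ and the initial state $0$. At odd times it applies $\mathbf h\mapsto A_2\mathbf h$, and at even times it applies $\mathbf h\mapsto A_1\mathbf h+\chi(g_t)\mathbf k_1$. With $M=A_1A_2$, its state at even times is

$$\mathbf h_t=\sum_{j=0}^{m}\chi(g_{t-2j})\,M^j\mathbf k_1.$$

At odd times, $\mathbf h_t$ determines

$$A_1\mathbf h_t=M\mathbf h_{t-1}=\sum_{j=0}^{m-1}\chi(g_{t-1-2j})\,M^{j+1}\mathbf k_1.$$

So this head has finitely many states and always determines the last $m$ tokens in even positions. A third head exchanges the two parities. Together they determine the last $2m$ tokens, and the third layer is the accumulator.

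All these KDA transitions are non-expansive. Each is a GDN-2 transition with $\boldsymbol\beta=\beta\mathbf 1$, and an RWKV-7 transition with $\boldsymbol\beta=\beta\boldsymbol\alpha$. ∎
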